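\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Kc}{\mathcal K_c}
\newcommand{\Fc}{\mathcal F_c}
\newcommand{\G}{\mathcal G}
\newcommand{\Sp}{\mathbb S^{p-1}}
\DeclareMathOperator{\conv}{conv}

\title{Facial universality of pseudosimplices\\ in dimension three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simplicial depth for set-valued and fuzzy data is built on pseudosimplices.
Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an asked whether the pseudosimplex
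generated by compact convex sets is an infinite-dimensional simplex. We show that it
never is, and we prove a universality theorem. If the generators are not all equal
and their convex hull has dimension at least three, then every metrizable compact
convex set is affinely homeomorphic to a closed face of the pseudosimplex. This always
fails in lower dimension. The same universality holds for fuzzy generators on $\R^p$,
$p\ge3$, whose cores are neither all equal nor contained in a common hyperplane. In
contrast, two distinct real numbers generate a fuzzy pseudosimplex which is a Choquet
simplex. The construction also shows that every finite-dimensional closed pointed convex
cone is isomorphic to the cone of Minkowski summands of a convex body in $\R^3$, which
can be taken to be a polytope if the cone is polyhedral.
\end{abstract}

\section{Introduction}

Set-valued and fuzzy observations can be added and averaged, but they do not form a
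linear space. A multivariate procedure can be carried over to them only after its
geometric ingredients have been given a meaning. For Liu's simplicial depth \cite{Liu},
the ingredient is the simplex spanned by $p+1$ observations in $\R^p$.

A simplex has two familiar descriptions. It consists of the points whose projections
lie, in every direction, between those of the vertices. It is also a compact convex set
in which each point is an average of extreme points in exactly one way. The second
description makes sense in infinite dimension, where it defines Choquet simplices
\cite{Alfsen,Phelps}.

Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an \cite{GNT} extended simplicial depth
by means of the first description. Their \emph{pseudosimplex} consists of the sets whose
support function lies between the minimum and the maximum of those of the generators.
For non-fuzzy sets it is the band of Cascos, Li and Molchanov \cite{CLM}. In
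\cite[Section 3]{GNT} they ask whether a pseudosimplex of compact convex sets, once
embedded in a linear space, is an infinite-dimensional simplex, and they explain that
the name was chosen so as to leave this open.

That is a question about the ways in which a convex set splits as a Minkowski average,
a subject with a long history \cite[Chapter 3]{Schneider}. Decompositions are known not
to be unique: a regular hexagon is the sum of two triangles and also of three segments.
Shephard \cite{Shephard} showed that polytopes with triangular two-dimensional faces are
indecomposable. Meyer \cite{Meyer} and McMullen \cite{McMullen} described the summands
of a given polytope by a polyhedral cone. Grz\k{a}\'slewicz \cite{Grz} studied the
extreme convex subsets of planar convex sets, and Johansen \cite{Johansen} and
Bronshtein \cite{Bron} proved that extremal convex functions of two or more variables
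are dense. These results suggest a negative answer, but they do not say which convex
sets can occur as faces.

We show that, from dimension three on, all of them occur. Call a compact convex set
\emph{universal} if every metrizable compact convex set is affinely homeomorphic to one
of its closed faces. Our findings are as follows.
\begin{itemize}
\item[(F1)] \emph{Sets.} A pseudosimplex of compact convex sets is never an
infinite-dimensional Choquet simplex. If its generators are not all equal, it is
universal exactly when their convex hull has dimension at least three.
\item[(F2)] \emph{Fuzzy sets.} For $p\ge3$, a fuzzy pseudosimplex is universal if the
cores of its generators are neither all equal nor contained in a common hyperplane. The
one generated by $p+1$ affinely independent points is a Choquet simplex exactly when
$p=1$.
\item[(F3)] \emph{Minkowski addition.} Any metrizable compact convex set can be
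represented by a family of convex bodies in $\R^3$ whose nontrivial Minkowski
decompositions are, up to translations, exactly the convex combinations in that set.
\end{itemize}

The closest statement we know in Choquet theory is due to Lindenstrauss, Olsen and
Sternfeld \cite{LOS}: every metrizable \emph{simplex} is a face of the Poulsen simplex.
By (F1), the Poulsen simplex is in turn a face of the family of compact convex subsets
of a tetrahedron, and so are all Euclidean balls. The universality theorems of Mn\"ev
\cite{Mnev} and Richter-Gebert \cite{RG} concern a different object, the realization
space of a polytope, which is contractible in dimension three. We have not found (F3) in
the literature, even for polytopes.

Three earlier ideas enter the proof. One is the rigidity of triangles used in
\cite{Shephard}. Another is that two creases of a piecewise affine function can cross
without interacting, which is classical in the theory of plane stresses \cite{CW}. The
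third is to rewrite a linear system so that each variable occurs in three constraints,
as De Loera and Onn \cite{DO} do for transportation polytopes. What we add is a way of
placing an infinite system in a bounded region without creating unwanted deformations,
and of inserting the result as a face into a prescribed pseudosimplex.

Section \ref{prelim} fixes the terminology. Sections \ref{sets} and \ref{fuzzy} state
the results for sets and fuzzy sets, and Section \ref{summands} those on Minkowski
summands and depth regions. Section \ref{discussion} discusses their scope. The proofs
occupy Section \ref{proofs}.

\section{Notation and preliminaries}\label{prelim}

We write $\Sp$ for the unit sphere of $\R^p$, $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.
Finite sets are regarded as countable.

\subsection{Convex sets and fuzzy sets}

The class $\Kc(\R^p)$ of non-empty compact convex sets carries Minkowski addition and
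the Hausdorff metric. We identify $A\in\Kc(\R^p)$ with its support function
$s_A(u)=\max_{x\in A}\langle u,x\rangle$. Functions on $\Sp$ are extended to $\R^p$ by
positive homogeneity. The identification preserves sums and products by non-negative
scalars.

A fuzzy set $A\in\Fc(\R^p)$ is given by its levels $A_\alpha\in\Kc(\R^p)$,
$\alpha\in(0,1]$, where $s_A(u,\alpha):=s_{A_\alpha}(u)$ is non-increasing and left
continuous in $\alpha$. Its \emph{core} is $A_1$, and $A_0$ is the closure of the union
of the levels. It is \emph{crisp} if its levels all equal one set $B$, and is then
denoted by $\mathrm I_B$. We use the metric $\rho_1$, the $L^1$ distance between support
functions on $\Sp\times[0,1]$. On uniformly bounded families, all the $L^r$ distances
with $1\le r<\infty$ give the same topology.

\subsection{Pseudosimplices and bands}

The pseudosimplex generated by $A_1,\dots,A_n\in\Kc(\R^p)$ is
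\[
S_c[A_1,\dots,A_n]=\{A\in\Kc(\R^p):\ \min_i s_{A_i}\le s_A\le\max_i s_{A_i}\}.
\]
For fuzzy generators, $S_F[A_1,\dots,A_n]\subseteq\Fc(\R^p)$ is defined by the same
inequalities at every level. In \cite{GNT} one has $n=p+1$; here $n$ is arbitrary. For
sets it costs nothing to work in a wider class.

\begin{definition}
Let $C\in\Kc(\R^p)$ and let $g:\Sp\to\R$ be any function with $g\le s_C$. The
\emph{band} with \emph{hull} $C$ and lower bound $g$ is
$\{A\in\Kc(\R^p):g\le s_A\le s_C\}$.
\end{definition}

Thus $S_c[A_1,\dots,A_n]$ is a band with hull $\conv\bigcup_iA_i$. Bands are convex, and
they are compact by Blaschke's selection theorem. Fuzzy pseudosimplices are convex and
compact too. Indeed, their support functions are uniformly Lipschitz in $u$ and monotone
in $\alpha$, so Helly's selection theorem applies. The defining inequalities pass from
almost every level to every level by taking one-sided limits.

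\subsection{Faces and Choquet simplices}

Throughout, $Q$ denotes a non-empty metrizable compact convex subset of a Hausdorff
locally convex space. A convex subset $G\subseteq Q$ is a \emph{face} if $x,y\in Q$ and
$(x+y)/2\in G$ imply $x,y\in G$. A face of a face is a face.

Every point of $Q$ is the barycenter of a probability measure on the extreme points, and
$Q$ is a \emph{Choquet simplex} if that measure is always unique. Closed faces of
Choquet simplices are Choquet simplices. In finite dimension one recovers the usual
simplices. See \cite{Alfsen,Phelps} for these facts.

\begin{definition}
A compact convex set is \emph{universal} if every $Q$ is affinely homeomorphic to one of
its closed faces.
\end{definition}

A universal set has a square as a face, so it is not a Choquet simplex.

\section{Pseudosimplices in $\Kc(\R^p)$}\label{sets}

On the real line everything can be drawn.

\begin{example}
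Represent $[a,b]$ by $(a,b)\in\R^2$. Then $S_c[\{0\},\{3\}]$ is the triangle
$0\le a\le b\le3$. The pseudosimplex generated by $[0,1]$ and $[3,4]$, considered in
\cite{GNT}, is the pentagon $0\le a\le3$, $1\le b\le4$, $a\le b$.
\end{example}

In general, the behavior is governed by the dimension of the hull. This is our main
result.

\begin{theorem}\label{main}
Let $S$ be a band in $\Kc(\R^p)$ with more than one element, and let $d$ be the
dimension of its hull.
\begin{itemize}
\item[(i)] If $d=1$, then $S$ has dimension at most two.
\item[(ii)] If $d=2$, then $S$ is neither a Choquet simplex nor universal.
\item[(iii)] If $d\ge3$, then $S$ is universal.
\end{itemize}
\end{theorem}

No smoothness or general position is assumed. The answer to the question in \cite{GNT}
is immediate.

\begin{corollary}
A pseudosimplex in $\Kc(\R^p)$ is a Choquet simplex only if it is a point, a segment or
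a triangle.
\end{corollary}

\begin{example}
The pseudosimplex generated by four affinely independent points of $\R^3$ consists of
all non-empty compact convex subsets of their tetrahedron. Its closed faces include
copies of every polytope, every Euclidean ball, the Hilbert cube, the Poulsen simplex,
and the weak$^*$ compact dual ball of every separable Banach space. The same holds for
the convex sets lying between two concentric balls of $\R^3$ with different radii.
\end{example}

\section{Pseudosimplices in $\Fc(\R^p)$}\label{fuzzy}

Unlike sets, fuzzy sets do produce an infinite-dimensional simplex.

\begin{proposition}\label{bauer}
If $x_1\ne x_2$ are real numbers, then $S_F[\mathrm I_{\{x_1\}},\mathrm I_{\{x_2\}}]$
is affinely homeomorphic to the Choquet simplex of all probability measures on a
non-degenerate compact interval.
\end{proposition}

A fuzzy pseudosimplex need not contain any crisp set, so the next result is not a formal
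consequence of Theorem \ref{main}. The two are proved together.

\begin{theorem}\label{mainF}
Let $p\ge3$ and $A_1,\dots,A_n\in\Fc(\R^p)$. If the cores of the $A_i$ are neither all
equal nor contained in a common hyperplane, then $S_F[A_1,\dots,A_n]$ is universal.
\end{theorem}

\begin{corollary}\label{points}
Let $x_1,\dots,x_{p+1}\in\R^p$ be affinely independent. Then
$S_F[\mathrm I_{\{x_1\}},\dots,\mathrm I_{\{x_{p+1}\}}]$ is a Choquet simplex if and
only if $p=1$. It is universal if $p\ge3$.
\end{corollary}

\section{Minkowski summands and depth regions}\label{summands}

The construction behind Theorem \ref{main} gives a statement in which pseudosimplices do
not appear.

\begin{theorem}\label{mink}
Let $p\ge3$. For every $Q$ there is a continuous affine map $x\mapsto L_x$ from $Q$ to
the $p$-dimensional members of $\Kc(\R^p)$ with the following properties.
\begin{itemize}
\item[(i)] If $L_x$ is a translate of $\mu L_y$ with $\mu>0$, then $\mu=1$ and $x=y$.
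\item[(ii)] If $L_x=L'+L''$, where $L',L''\in\Kc(\R^p)$ are not single points, then
$L'$ and $L''$ are translates of $\mu L_y$ and $(1-\mu)L_z$, for some $\mu\in(0,1)$ and
$y,z\in Q$ with $x=\mu y+(1-\mu)z$.
\end{itemize}
If $Q$ is a polytope, the $L_x$ can be taken to be polytopes.
\end{theorem}

The \emph{summand cone} of $L\in\Kc(\R^p)$ consists of the non-negative multiples of the
Minkowski summands of $L$, modulo translations. For a polytope it is also called the
deformation cone, or closed type cone.

\begin{corollary}\label{cones}
Every non-zero finite-dimensional closed convex cone containing no line is linearly
isomorphic to the summand cone of a convex body in $\R^3$. If the cone is polyhedral,
the body can be taken to be a polytope.
\end{corollary}

For instance, there is a convex body in $\R^3$ whose summand cone is a circular cone.
Its indecomposable summands form a circle, up to translation and dilation.

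Bands also arise as central regions. The Tukey depth of $A\in\Kc(\R^p)$ with respect to
a random compact convex set $\Gamma$ is \cite{GNTsets}
\[
D_{CT}(A;\Gamma)=\inf_{u\in\Sp}\min\bigl\{\mathbb P(s_\Gamma(u)\le s_A(u)),\
\mathbb P(s_\Gamma(u)\ge s_A(u))\bigr\}.
\]

\begin{corollary}\label{regions}
Let $\delta>0$. If the region $\{A:D_{CT}(A;\Gamma)\ge\delta\}$ contains two different
sets, one of which has dimension at least three, then it is universal.
\end{corollary}

\section{Discussion}\label{discussion}

The two descriptions of a simplex recalled in the Introduction part ways once points are
replaced by sets. The description by projections survives, and it is all that the depths
in \cite{GNT} require. Barycentric coordinates do not. In probabilistic terms, the
Aumann expectation of a random extreme element of a band with more than one element and
hull of dimension at least two does not, in general, determine its distribution.

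From dimension three on, Theorem \ref{main} also rules out weaker substitutes for being
a simplex. If a property invariant under affine homeomorphisms is inherited by closed
faces and holds for one such band, then it holds for every metrizable compact convex
set. Similarly, by Corollary \ref{cones}, being pointed and polyhedral is the only
restriction on the summand cone of a three-dimensional polytope.

For fuzzy sets our classification is not complete. We do not decide which fuzzy
pseudosimplices in the plane, if any, are universal. Nor do we treat general fuzzy
generators on the line, or non-crisp generators whose cores coincide or lie in a
hyperplane.

\section{Proofs}\label{proofs}

We first represent $Q$ as a face of a set of convex functions (Proposition \ref{model}).
We then find that set as a face of the given pseudosimplex (Proposition \ref{embed}).
Three elementary facts are used repeatedly.

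\begin{itemize}
\item[(E1)] Suppose a convex function $f$ agrees with an affine function $a$ on a set
$Z$ with non-empty interior. Then $f\ge a$ everywhere and $f=a$ on $\conv Z$. If $f$ is
the sum of two convex functions, both are affine on $\conv Z$.
\item[(E2)] Let $z_1,\dots,z_n$, $n\ge3$, be affine functions with affinely independent
gradients. If $a_1,\dots,a_n$ are affine and $a_i=a_j$ on $\{z_i=z_j\}$ for all $i,j$,
then $a_i=\nu z_i+a$ for one number $\nu$ and one affine function $a$. Indeed,
$a_i-a_j=\nu_{ij}(z_i-z_j)$, and summing around a triple gives
$\nu_{ij}=\nu_{jl}=\nu_{li}$.
\item[(E3)] Convexity is a local property. For $p\ge2$, a continuous positively
homogeneous function on $\R^p$ which is convex near every non-zero point is a support
function, since segments avoiding the origin are dense among all segments.\end{itemize}

In Subsections \ref{ss1} and \ref{ss2} we assume $p\ge3$. Put
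\[
\Pi=\{t\in\R^p:t_1+\dots+t_p=0\},\qquad M(t)=\max_{1\le c\le p}t_c .
\]
For a bounded open set $\Omega\subset\Pi$, let
\[
\G(\Omega)=\{F:\Pi\to\R\ \text{convex}:\ F=M\ \text{outside }\Omega\},
\]
with the uniform topology. By (E1) and the maximum principle, its members satisfy
$M\le F\le\max_{\overline\Omega}M$ on $\Omega$. For an open set $O\subseteq\Omega$, the
members which are locally affine on $O$ form a closed face $\G(\Omega,O)$.

\subsection{Representation by convex functions}\label{ss1}

\begin{lemma}\label{normal}
For every $Q$ there are a non-empty countable set $K$, a countable set $J$ partitioned
into classes $J_1,\dots,J_p$, a subset $J^*\subseteq J$, and numbers $a_{jk},b_j\ge0$
with the following properties. Write $J(k)=\{j:a_{jk}>0\}$ and
\[
P=\Bigl\{x\in[0,\infty)^K:\ \sum_ka_{jk}x_k\le b_j\ \text{for all }j\in J\Bigr\}.
\]
\begin{itemize}
\item[(a)] $P\subseteq[0,1]^K$, and $Q$ is affinely homeomorphic to the set of $x\in P$
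for which equality holds for all $j\in J^*$.
\item[(b)] Each $J(k)$ has exactly one element in each class, and each $j$ belongs to
finitely many $J(k)$.
\item[(c)] Call $j\ne j'$ \emph{linked} if they belong to a common $J(k)$. Then this $k$
is unique, and any three pairwise linked indices belong to a common $J(k)$.
\end{itemize}
If $Q$ is a polytope, $J$ and $K$ can be taken to be finite.
\end{lemma}

\begin{proof}
Countably many continuous affine functions separate the points of $Q$, so we may assume
$Q\subseteq[0,1]^N$ with $N$ countable and non-empty. By the Hahn--Banach theorem and the
Lindel\"of property, $Q$ is cut out of the cube by inequalities
$\sum_ic_{ni}y_i\le\beta_n$, each with finitely many non-zero coefficients. Here $n$
runs over a non-empty initial segment of $\{0,1,2,\dots\}$. For a polytope, both index
sets can be finite.

For each $i$ and $n$ introduce two variables $x_{i,2n}$ and $x_{i,2n+1}$. Whenever both
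variables exist, take the row
\[
x_{i,l}+x_{i,l+1}\le1,
\]
in class $1$ if $l$ is even and in class $2$ if $l$ is odd. These rows form $J^*$.
Equality in them means that $x_{i,2n}=y_i$ and $x_{i,2n+1}=1-y_i$ for some $y_i\in[0,1]$.
In class $3$ take the rows
\[
\sum_i\bigl((c_{ni})_+\,x_{i,2n}+(c_{ni})_-\,x_{i,2n+1}\bigr)
\le\beta_n+\sum_i(c_{ni})_-,
\]
which then express the inequalities of $Q$. Their right-hand sides are non-negative
because $Q\ne\emptyset$. So far each variable occurs in at most one row of each class.
If $x_k$ occurs in no row of some class, add to that class a private row $x_k\le1$. This
gives (a) and (b).

A row of class $3$ contains at most one variable with a given first index $i$. It
follows that two different rows share at most one variable. Consider three pairwise
linked rows. If one is private, its variable occurs in all three. Otherwise their classes
are $1,2,3$, and the first two share a variable $x_{i,l}$. The third contains a variable
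of each of the first two. Both have first index $i$, so they coincide and equal
$x_{i,l}$. This proves (c).
\end{proof}

\begin{proposition}\label{model}
For every $Q$ there are bounded open sets $O\subseteq\Omega\subset\Pi$ such that
$\G(\Omega,O)$ is affinely homeomorphic to $Q$, and $F(0)>0$ for all
$F\in\G(\Omega,O)$. If $Q$ is a polytope, they can be chosen so that each such $F$ is
the maximum of finitely many affine functions.
\end{proposition}

\begin{proof}
We use the system in Lemma \ref{normal}. Each row will be a crease of a fixed convex
function, and each variable the coefficient of a tent function subtracted from it. The
tents flatten the creases, so that convexity imposes the inequalities of $P$. The main
task is to exclude all other deformations.

\medskip\noindent\emph{Step 1: the functions.}
Choose distinct $\delta_j\in(0,1)$ with no accumulation point other than $0$. Choose
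$\varepsilon_j>0$ with
\begin{equation}\label{small}
\sum_j\varepsilon_j\Bigl(b_j+\sum_ka_{jk}\Bigr)\le\eta:=\frac1{2p}.
\end{equation}
For numbers $\lambda_j\in(0,\varepsilon_j)$ to be fixed in Step 2, put
\[
\ell_j(t)=\lambda_j(\delta_j-t_c)\quad(j\in J_c),\qquad
h_k=\Bigl(\min_{j\in J(k)}a_{jk}\ell_j\Bigr)_+,\qquad
f=5+\sum_jb_j(\ell_j)_- .
\]
The support of $h_k$ is the simplex $T_k=\{\ell_j\ge0\text{ for all }j\in J(k)\}$, which
lies in $\{M<1\}$. By (b), each neighborhood of $0$ contains all but finitely many
$T_k$. Every point of $\Pi$ has a non-negative coordinate, so
$h_k\le\sum_ja_{jk}\lambda_j$ and $\sum_k\sup h_k\le\eta$.

Let $\Omega=\{f>M\}$. By \eqref{small}, $f$ is $\eta$-Lipschitz in the maximum norm and
$5\le f\le5+\eta M$. Hence $\{M<5\}\subseteq\Omega\subseteq\{M<6\}$, and $\Omega$ has
diameter at most $6p$ in that norm. Let $y\in\Omega$, $M(z)\le2$, and
$y_\theta=(1-\theta)y+\theta z$ with $0\le\theta<1$. Then
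\[
M(y_\theta)<(1-\theta)f(y)+2\theta\le f(y)-3\theta\le f(y_\theta).
\]
Thus $\Omega$ is star-shaped about $z$. In particular,
\begin{equation}\label{conn}
Z\cap\Omega\ \text{is connected for every convex set $Z$ meeting }\{M\le2\}.
\end{equation}

For $x\in P$ define
\[
F_x=\max\{f,M\}-\sum_kx_kh_k=\max\Bigl\{f-\sum_kx_kh_k,\ M\Bigr\}.
\]
The function
\[
g_k:=\sum_ja_{jk}(\ell_j)_--h_k
=\max_{\emptyset\ne J'\subseteq J(k)}\Bigl(-\sum_{j\in J'}a_{jk}\ell_j\Bigr)
\]
is convex, and
\[
f-\sum_kx_kh_k=5+\sum_kx_kg_k+\sum_j\Bigl(b_j-\sum_ka_{jk}x_k\Bigr)(\ell_j)_- .
\]
All these series converge locally uniformly by \eqref{small}. Therefore $x\mapsto F_x$
is a continuous affine map from $P$ to $\G(\Omega)$.

\medskip\noindent\emph{Step 2: general position.}
Consider the list of hyperplanes of $\Pi$
\[
H^c=\{t_c=0\},\qquad H_j=\{\ell_j=0\},\qquad
D_{jj'}=\{a_{jk}\ell_j=a_{j'k}\ell_{j'}\},
\]
with one $D_{jj'}$ for each linked pair $\{j,j'\}\subseteq J(k)$. We call those of the
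first two kinds \emph{grid hyperplanes}. A triple from the list is \emph{special} if it
has one of the forms
\[
\{H_j,H_{j'},D_{jj'}\},\qquad \{D_{jj'},D_{j'j''},D_{jj''}\},\qquad
\{H^1,H^2,H^3\}\ \text{with }p=3 .
\]
We claim that the $\lambda_j$ can be chosen so that the members of the list are distinct
and only special triples contain a common flat of codimension two.

If three grid hyperplanes contain such a flat, they prescribe three different
coordinates, which forces $p=3$. The prescribed values are non-negative and add up to
zero, so the triple is special. In particular, the \emph{axis} $H_j\cap H_{j'}$ of a
linked pair lies in no third grid hyperplane, and different pairs have different axes.

The hyperplane $D_{jj'}$ turns about its axis as $\lambda_j/\lambda_{j'}$ varies. It
passes through a given point outside the axis for at most one value of that ratio. Take
the $\lambda_j$ independent and uniform on $(0,\varepsilon_j)$. A set of at most three
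pairs which is not a triangle is a forest, so the corresponding ratios have a joint
density. Hence, almost surely, the hyperplanes are distinct and no $D_{jj'}$ contains
the axis of another pair.

Now take a non-special triple containing $D_{jj'}$, and condition on its other two
members. Almost surely their intersection is empty or is a flat of codimension two
different from the axis of $D_{jj'}$. The conditional probability that $D_{jj'}$
contains that flat is zero. There are countably many triples, so the claim follows. We
fix such $\lambda_j$.

For distinct $j,j'\in J(k)$ define the \emph{wall}
\[
W_{jj'}=\{t\in T_k:\ a_{jk}\ell_j(t)=a_{j'k}\ell_{j'}(t)=h_k(t)\}\subset D_{jj'} .
\]
On its relative interior, the common value is positive and smaller than
$a_{j''k}\ell_{j''}$ for the other $j''\in J(k)$. By (c), the relative interior
therefore misses the common flat of every special triple containing $D_{jj'}$.

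Let $W$ be the union of the walls and the grid hyperplanes. The walls can accumulate
only at $0$, and the $H_j$ with $j\in J_c$ only at $H^c$. So $W$ is closed. Each $F_x$ is
locally affine on $\Omega\setminus W$.

\medskip\noindent\emph{Step 3: creases are constant.}
Let $e$ be continuous on $\Omega\setminus\{0\}$ and locally affine off $W$. Let
$H=\{\ell=0\}$ be one of the $H_j$ or $D_{jj'}$. Call $y\in H$ \emph{regular} if it lies
on no other member of the list. Regular points are dense in $H$. Near a regular
$y\in\Omega$ we have $W\subseteq H$, and so
\[
e=\text{affine}+\kappa(y)\,\ell_+ .
\]
We call $\kappa(y)$ the \emph{crease} of $e$ at $y$. We claim that it is the same at all
regular points of $U$ in each of two cases:
\begin{itemize}
\item[(A)] $U$ is the relative interior of a wall;
\item[(B)] $U=H_j\cap\Omega$, and $e$ is locally affine off the grid hyperplanes.
\end{itemize}
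In case (B), discard the $D_{jj'}$ and the walls for the rest of this step.

In both cases $U$ is connected and open in $H$, by convexity or by \eqref{conn}. By
Step 2, the points of $U$ lying on two further hyperplanes are contained in countably
many flats of codimension at least two in $H$. Thus any two regular points of $U$ are
joined by a path in $U$ each of whose points lies on at most one further hyperplane. Such
a path avoids $0$. It is enough to show that the crease is constant near each point $y$
of the path.

Near $y$, the set $W\setminus H$ lies in a closed countable union of parallel
hyperplanes transversal to $H$. More than one is needed only if $y$ lies on some $H^c$.
Choose a short vector $v$ parallel to them with $\ell(y+v)>0$. On a small ball of $H$
around $y$, the function
\[
y'\longmapsto\frac{e(y'+v)+e(y'-v)-2e(y')}{\ell(y+v)}
\]
is continuous. Off the parallel hyperplanes it is locally constant and equals the
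crease. On any segment transversal to them it therefore takes countably many values, so
it is constant. This proves the claim.

\medskip\noindent\emph{Step 4: removing the tents.}
Let $F\in\G(\Omega,\Omega\setminus W)$ and $e=F-\max\{f,M\}$. Then $e$ is continuous,
vanishes outside $\Omega$, and is locally affine on $\Omega\setminus W$.

Fix $k$. By case (A), for each wall of $h_k$ there is a unique number $\xi$ such that
$e+\xi h_k$ has no crease on that wall. Let $j,j',j''\in J(k)$ be distinct. Their three
walls meet in a set of codimension two which, by Step 2, has a point on no further
hyperplane of the list. Near that point, $e$ is affine on each of the three regions where
$h_k$ is affine. By (E2), the three walls have the same number $\xi$. Hence all walls of
$h_k$ have the same number, which we call $x_k$. Put
\[
e'=e+\sum_kx_kh_k\qquad\text{on }\Pi\setminus\{0\},
\]
where the sum is locally finite.

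Near a point of $\Omega$ off the grid hyperplanes, $e'$ is affine on the cells of a
finite hyperplane arrangement. The common facet of two adjacent cells contains a regular
point, at which $e'$ has no crease. Thus $e'$ is locally affine on $\Omega$ off the grid
hyperplanes.

\medskip\noindent\emph{Step 5: $e'=0$.}
We first show that $e'$ has no crease on any $H_j$. The argument is the same for each
class, so let $j\in J_2$. Consider the convex open set
\[
Z=\{t\in\Pi:\ t_2>0,\ t_c>1\text{ for all }c\notin\{2,p\}\}.
\]
On $Z$ we have $t_1>1$ and $t_p<0$. Hence $e'=e$ there, and the only parts of $W$ meeting
$Z$ are the $H_j$ with $j\in J_2$. They cut $Z$ into open slabs $Z_1,Z_2,\dots$, listed
by decreasing $t_2$. By \eqref{conn}, $e$ is affine on each $Z_i\cap\Omega$.

On $Z_1$ the function $f$ is affine. Start at any point with $1<t_c<2$ for all $c<p$,
and raise $t_1$ while lowering $t_p$ until leaving $\Omega$. The exit points fill an open
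piece of the hyperplane on which that affine function equals $t_1$. Raising $t_2$
instead gives an open piece of a different hyperplane. As $e$ vanishes on both pieces,
$e=0$ on $Z_1\cap\Omega$.

Suppose $e=0$ on $Z_i\cap\Omega$, and let $H_j$ separate $Z_i$ from $Z_{i+1}$. Then $e$
is a multiple of $\ell_j$ on $Z_{i+1}\cap\Omega$. Raising $t_1$ gives an exit point from
$\Omega$ inside $Z_{i+1}$, where $e=0$ and $\ell_j\ne0$. So the multiple is zero. By
induction, $e'=0$ on $Z\cap\Omega$. Case (B) now shows that $e'$ has no crease at any
regular point of $H_j\cap\Omega$.

As in Step 4, it follows that $e'$ is locally affine on $\Omega\setminus\bigcup_cH^c$.
By \eqref{conn}, it is affine on the intersection of $\Omega$ with each chamber of the
arrangement $H^1,\dots,H^p$. It vanishes on the chamber containing $Z$. If it vanishes on
one chamber, then on a chamber adjacent across $H^c$ it is a multiple of $t_c$, and an
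exit point from $\Omega$ shows that the multiple is zero. Hence $e'=0$.

\medskip\noindent\emph{Step 6: conclusion.}
We have shown that $F=\max\{f,M\}-\sum_kx_kh_k$ off the origin. Convexity at a regular
point of a wall of $h_k$ gives $x_k\ge0$.

For $j\in J_c$, choose a regular point $y_j\in H_j$ whose coordinates other than the
$c$-th are negative. It lies in the relative interior of a facet of every $T_k$ with
$j\in J(k)$. On a small open ball $O_j\subset\Omega$ around $y_j$ we therefore have
\begin{equation}\label{row}
F=\text{affine}+\Bigl(b_j-\sum_ka_{jk}x_k\Bigr)(\ell_j)_+ .
\end{equation}
Convexity gives $x\in P$, and then $F=F_x$ by continuity.

The creases on the walls determine $x$. So $x\mapsto F_x$ is a continuous affine
bijection from the compact set $P$ onto $\G(\Omega,\Omega\setminus W)$, hence a
homeomorphism. Let $O=(\Omega\setminus W)\cup\bigcup_{j\in J^*}O_j$. By \eqref{row} and
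(a), $\G(\Omega,O)$ is affinely homeomorphic to $Q$. Finally $F_x(0)\ge5-\eta>0$, and
$F_x$ has finitely many affine pieces when $J$ and $K$ are finite.
\end{proof}

\subsection{Insertion into a pseudosimplex}\label{ss2}

\begin{proposition}\label{embed}
Let $S$ be a band in $\Kc(\R^p)$ with more than one element and $p$-dimensional hull, or
a fuzzy pseudosimplex as in Theorem \ref{mainF}. For every bounded open
$\Omega\subset\Pi$, some closed face of $S$ is affinely homeomorphic to $\G(\Omega)$.
\end{proposition}

\begin{proof}
We will modify an extreme point of $S$ near one direction. The difficulty is that its
extremality might depend on touching the lower bound in that very direction. We avoid
this by preparing $p+2$ candidate directions.

\medskip\noindent\emph{Step 1: a common setting.}
In the fuzzy case, let $g=\min_is_{A_i}$ and let $C\in S$ have support function
$\max_is_{A_i}$. For a band, regard each set as having the single level $\alpha=1$. In
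both cases $C_1$ has interior points, and some $R\in S$ has $R_1\ne C_1$. So there are a
point $z$ interior to $C_1$ and a unit vector $u_0$ with
$\langle z,u_0\rangle>s_R(u_0,1)$.

For a band put $I=\{1\}$. In the fuzzy case put $I=(\beta,1]$, where $0<\beta<1$ is
chosen by left continuity so that $\langle z,u_0\rangle>s_R(u_0,\beta)$. Replace $S$ by
its closed face on which $A_\alpha=C_\alpha$ for $\alpha\le\beta$, and forget those
levels. In both cases $S$ now consists of the functions $s$ on $\R^p\times I$ which are
support functions in $u$, are non-increasing and left continuous in $\alpha$, and satisfy
$g\le s\le s_C$.

Let $V$ be a small open ball around $u_0$ in the affine hyperplane
$\Pi'=\{u:\langle u,u_0\rangle=1\}$, such that $\langle z,u\rangle-s_R(u,\alpha)$ has a
positive lower bound on $V\times I$. For $Y\subseteq\Pi'$, let $\widehat Y$ be the cone
generated by $Y$.

\medskip\noindent\emph{Step 2: a rigid function.}
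A function $\Psi$ on $\Pi'$ has a \emph{simple vertex} at $v$ if near $v$ it differs from
$M\circ\theta$ by an affine function, for some affine bijection $\theta:\Pi'\to\Pi$ with
$\theta(v)=0$. To \emph{truncate} the vertex is to replace $M$ there by
$\max\{M,\epsilon\}$, for a small $\epsilon>0$. This turns one simple vertex into $p$.

Start from $M\circ\theta$ with vertex in $V$ and truncate twice. We obtain a convex
piecewise affine $\Psi$ with $2p-1\ge p+2$ simple vertices, all in $V$. Select $p+2$ of
them, $v_1,\dots,v_{p+2}$. The body $C_1$ has only countably many faces of dimension
$p-1$. After slightly translating $\Psi$, no $v_i$ is an outer normal of such a face.

Choose disjoint closed balls $B_i\subset V$ around the $v_i$. Take them so small that
$\Psi$ has the simple vertex form on a neighborhood of each, and that every cell of
$\Psi$, and every common facet of two cells, has a relatively open part in
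$V\setminus\bigcup_iB_i$. Let
\[
\mathcal E=\{\mu\Psi+a:\ \mu\in\R,\ a\text{ affine on }\Pi'\},\qquad\dim\mathcal E=p+1 .
\]
For $Y=V$ or $Y=V\setminus B_i$, the following holds.
\begin{itemize}
\item[(R)] If $s',s''\in S$ and $(s'+s'')/2$ agrees on $Y\times I$ with a member of
$\mathcal E$, then so does each of $s'$ and $s''$, with $\mu\ge0$.
\end{itemize}
Indeed, monotonicity makes $s'$ independent of $\alpha$ on $Y$. By (E1) it is affine on
the part of each cell lying in $Y$, and the pieces agree on common facets. By (E2), it
agrees with a member of $\mathcal E$ on the $p$ original cells. The piece on a cell
created by truncation is determined by its values on two facets shared with older cells.
Convexity across a facet gives $\mu\ge0$.

Thus the $s\in S$ which agree on $V\times I$ with some $\mu\Psi+a$ form a closed face, on
which $\mu$ is continuous and affine. The function $\Psi$ is the restriction of the
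support function of a polytope $T$. For small $\mu>0$, the sets
$\conv(R_\alpha\cup(z+\mu T))$ define a member of this face with coefficient $\mu$. By
the Krein--Milman theorem, the face has an extreme point $s_0$ with $\mu>0$. It is an
extreme point of $S$.

The level $1$ of $s_0$ has a face of dimension $p-1$ with outer normal $v_i$, and $C_1$
has none. Hence
\begin{equation}\label{room}
s_0(v_i,1)<s_C(v_i,1),\qquad i=1,\dots,p+2 .
\end{equation}

\medskip\noindent\emph{Step 3: one vertex can be released.}
Let $G_i$ be the closed convex set of $s\in S$ which equal $s_0$ outside
$\widehat B_i\times I$. We claim that some $G_i$ is a face.

Suppose not. For each $i$ there are then $s',s''\in S$ with midpoint in $G_i$ and
$s'\notin G_i$. By (R), each agrees on $(V\setminus B_i)\times I$ with a convex member of
$\mathcal E$. Redefine each on $\widehat B_i\times I$ by the same formula. By (E3) the new
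functions are support functions, and by (E1) they do not exceed the old ones. Their
midpoint is $s_0$.

Write them as $s_0\pm w_i$. Then $w_i\ne0$, the restriction of $w_i$ to $V\times I$
belongs to $\mathcal E$, and $s_0\pm w_i$ satisfy all the conditions defining $S$ except
possibly the lower bound on $\widehat B_i\times I$.

Since $\dim\mathcal E=p+1$, the restriction of some $w_i$ is a linear combination of the
other restrictions. On $\widehat B_i\times I$ we have $|w_l|\le s_0-g$ for $l\ne i$.
Hence $|w_i|\le\gamma(s_0-g)$ there, for some $\gamma\ge1$. It follows that
$s_0\pm w_i/\gamma\in S$, which contradicts the extremality of $s_0$.

\medskip\noindent\emph{Step 4: conclusion.}
Fix $i$ such that $G_i$ is a face. Near $B_i$, write $s_0=M\circ\theta+\text{affine}$,
absorbing $\mu$ into $\theta$. Take $r>0$ so small that the closure of
$\Omega'=\theta^{-1}(r\Omega)$ is interior to $B_i$.

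By (E1), all members of $G_i$ are at least $s_0$. Therefore those which equal $s_0$
outside $\widehat{\Omega'}\times I$, and are independent of $\alpha$ on $V$, form a closed
face $G$. Since convexity is local, each member of $G$ is given on $V$ by
\[
s(u,\alpha)=s_0(u,\alpha)+r\,(F-M)\bigl(\theta(u)/r\bigr)
\]
for a unique $F\in\G(\Omega)$. Conversely, each $F\in\G(\Omega)$ gives in this way a
support function $s\ge s_0\ge g$. The difference $s-s_0$ is $O(r)$ uniformly in $F$, and
on $V$ it is supported within distance $O(r)$ of $v_i$. By \eqref{room}, $s\le s_C$ when
$r$ is small. So $F\mapsto s$ is an affine bijection from $\G(\Omega)$ onto $G$. It is a
homeomorphism because the functions involved are uniformly Lipschitz.
\end{proof}

\subsection{Proofs of the stated results}

\begin{proof}[Proof of Theorem \ref{mainF}]
Apply Proposition \ref{embed} to the set $\Omega$ given by Proposition \ref{model}.
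\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
After a translation, the hull $C$ spans a linear subspace of dimension $d$. Support
functions of its subsets depend only on the projection of $u$ onto that subspace, so $S$
is a band there. We may thus assume $p=d$. Part (i) is clear, and part (iii) follows from
Propositions \ref{model} and \ref{embed}. Let $p=2$.

\medskip\noindent\emph{$S$ is not a Choquet simplex.}
Take $R\in S$ with $R\ne C$, and an open halfplane $H$ which meets $C$ but not $R$. Every
compact convex set between $R$ and $C$ belongs to $S$. We will use that if an extreme
point of $C$ lies in $(A'+A'')/2$, with $A',A''\in S$, then it lies in both $A'$ and
$A''$. In particular, a member of $S$ whose extreme points are all extreme in $C$ is an
extreme point of $S$.

Suppose first that $H$ contains infinitely many extreme points of $C$. Take five,
$z_1,\dots,z_5$, in order along the arc $H\cap\partial C$. Obtain $A$ from $C$ by cutting
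off $z_2$ along the chord $z_1z_3$, and $B$ by cutting off $z_4$ along $z_3z_5$. Then
$A$, $B$, $A\cap B$ and $C=A\cup B$ are distinct extreme points of $S$. The identity
$A+B=(A\cup B)+(A\cap B)$, valid whenever $A\cup B$ is convex \cite{Schneider}, gives two
representing measures for $(A+B)/2$.

Otherwise $H$ contains an isolated extreme point of $C$, at which two edges meet. Choose
affine coordinates in which it is the origin and the edges end at $(-1,0)$ and $(0,-1)$.
The members of $S$ containing all the other extreme points of $C$ form a closed face $G$.
Their support functions equal $s_C$ outside the positive quadrant. The formula
$\phi(v)=-s_A(v,1-v)$ identifies $G$ with the concave functions on $(0,1)$ such that
\[
0\le\phi(v)\le\Delta(v):=\min\{v,\ 1-v,\ -g(v,1-v)\}.
\]
Here $C$ corresponds to the extreme point $0$. A small corner can be cut from $C$ without
touching $R$, so $\Delta(v)\ge c\min\{v,1-v\}$ for some $c>0$.

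The gauge of $G$ on the cone it generates is $\gamma(\phi)=\sup(\phi/\Delta)$. If $G$
were a Choquet simplex, with representing measures $\pi_\phi$, then
$\gamma(\phi)=1-\pi_\phi(\{0\})$ on $G$. By uniqueness $\pi_\phi$ is affine in $\phi$, so
$\gamma$ would be additive on the cone. Take
\[
\phi(v)=\min\{(1-\epsilon)v,\ \epsilon(1-v)\},\qquad\psi(v)=\phi(1-v).
\]
Both have gauge at least $1-\epsilon$. Moreover $\phi/\Delta\le\epsilon/c$ on $[1/2,1)$,
and $\psi/\Delta\le\epsilon/c$ on $(0,1/2]$. For small $\epsilon$,
\[
\gamma(\phi+\psi)\le\max\{\gamma(\phi),\gamma(\psi)\}+\epsilon/c
<\gamma(\phi)+\gamma(\psi).
\]
Hence $G$ is not a Choquet simplex, and neither is $S$.

\medskip\noindent\emph{$S$ is not universal.}
Suppose a face $G$ is affinely homeomorphic to a Euclidean ball of dimension $14$, with
center $A$. Since $G$ is a face, its space of directions is
\[
\mathcal V=\{w:\ s_A\pm\epsilon w\in S\text{ for some }\epsilon>0\}.
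\]
Choose $14$ points of the circle at which the evaluations are linearly independent on
$\mathcal V$. Split the circle at two further points into arcs containing seven each. The
$w\in\mathcal V$ which vanish at both splitting points, together with both one-sided
derivatives, form a subspace of codimension at most six. So, for each arc, this subspace
has a member not identically zero on that arc.

Multiply these members by the indicators of their arcs, obtaining $w_1$ and $w_2$. The
bounds defining $S$ are pointwise, convexity is local, and the one-sided derivatives at
the splitting points are unaffected. Therefore $w_1,w_2\in\mathcal V$, and
$s_A+aw_1+bw_2\in S$ if and only if $s_A+aw_1\in S$ and $s_A+bw_2\in S$. A planar section
of the ball through its center is then a parallelogram, which is absurd.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bauer}]
We may assume $x_1=0$ and $x_2=1$. The pseudosimplex then consists of all fuzzy sets with
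support in $[0,1]$. For $\alpha\in(0,1)$ put
\[
\Phi_A(\alpha)=\min A_\alpha,\qquad\Phi_A(2-\alpha)=\max A_\alpha .
\]
This function is non-decreasing with values in $[0,1]$. So it agrees almost everywhere
with the distribution function of a unique probability measure on $[0,2]$. Conversely, a
distribution function $\Phi$ comes from the fuzzy set with levels
$[\Phi(\alpha-),\Phi(2-\alpha)]$. The correspondence is affine. Convergence in $\rho_1$ is
$L^1$ convergence of distribution functions, which on a compact interval is weak
convergence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{points}]
By monotonicity in $\alpha$, the crisp members form a closed face, which is affinely
homeomorphic to $S_c[\{x_1\},\dots,\{x_{p+1}\}]$. Apply Theorem \ref{main} if $p\ge2$,
and Proposition \ref{bauer} if $p=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mink}]
Identify $Q$ with $\G(\Omega,O)$ by Proposition \ref{model}, and $\R^p$ with
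$\Pi\times\R$. For $F\in\G(\Omega)$ put
\[
s(t,\tau)=\tau F(t/\tau)\quad(\tau>0),\qquad s(t,\tau)=M(t)\quad(\tau\le0).
\]
This function is convex on $\{\tau>0\}$ and equals $M(t)$ outside the open cone $N$ over
$\Omega\times\{1\}$. By (E3), it is the support function of a set $L_F$. The map
$F\mapsto L_F$ is continuous, affine and injective. If $F(0)>0$, then $L_F$ contains a
$(p-1)$-simplex at height zero and a point above it, so it is $p$-dimensional. It is a
polytope if $F$ has finitely many affine pieces. Comparing support functions on
$\{\tau\le0\}$ gives (i).

Let $L_F=L'+L''$ with $F\in\G(\Omega,O)$. By (E1), $s_{L'}$ is linear on each set
$\{(t,\tau)\notin N:t_c=M(t)\}$. By (E2), after opposite translations of $L'$ and $L''$,
\[
s_{L'}=\mu M,\qquad s_{L''}=(1-\mu)M\qquad\text{outside }N,
\]
and convexity gives $0\le\mu\le1$. The complement of $N$ has convex hull $\R^p$. So, by
(E1), $\mu=0$ or $\mu=1$ would make one summand a point. Hence $0<\mu<1$.

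The functions $F'=s_{L'}(\cdot,1)/\mu$ and $F''=s_{L''}(\cdot,1)/(1-\mu)$ belong to
$\G(\Omega)$, and $F=\mu F'+(1-\mu)F''$. Since $\G(\Omega,O)$ is a face, it contains both.
This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cones}]
Let $Q$ be a compact base of the cone, and let $x$ be in its relative interior. Apply
Theorem \ref{mink} with $p=3$. Every $y\in Q$ occurs with positive weight in a convex
combination equal to $x$. Together with (ii), this shows that the summand cone of $L_x$
is $\{\mu L_y:\mu\ge0,\ y\in Q\}$, modulo translations. By (i) and affinity,
$\mu y\mapsto\mu L_y$ is a linear isomorphism of cones.
\end{proof}

\begin{proof}[Proof of Corollary \ref{regions}]
The inequality $D_{CT}(A;\Gamma)\ge\delta$ says that $g(u)\le s_A(u)\le q(u)$ for all
$u$, where $g(u)$ and $q(u)$ are finite lower and upper quantiles of $s_\Gamma(u)$. So the
region is a band with hull $\{x:\langle x,u\rangle\le q(u)\text{ for all }u\}$, and
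Theorem \ref{main}(iii) applies.
\end{proof}

\end{document}
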